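# LEARNING A HIDDEN UNIFORM HYPERGRAPH: THE TURÁN CUTOFF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Fu and Shih (2018) showed that a hidden $r$-uniform hypergraph with $n$ vertices and $m$ edges can be learned with $mr\log n+(6e)^r m^{\frac{r+1}{2}}$ edge-detecting queries. For fixed $r$, this bound beats testing all $N=\binom nr$ possible edges only if $m=O(n^{2r/(r+1)})$. For every fixed $r\ge4$, we determine asymptotically how far this range can be extended. Let $t_r$ be the limiting minimum density of an $r$-uniform hypergraph in which every $r+1$ vertices contain an edge. If $t_rN<m<N$, then every deterministic adaptive algorithm needs $N-1$ queries in the worst case, even when $m$ is known. If $m\le\rho N$ for a constant $\rho<t_r$ and $n$ is large, then a deterministic adaptive algorithm saves a constant fraction of the $N$ queries. For $r=2,3$ the corresponding cutoff lies between $1/3$ and $0.37$, and is smaller than $t_r$.

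*Key words and phrases.* graph learning, group testing, complex model, cutoff point, Turán density.

## 1. Introduction

In the *hypergraph learning problem*, an unknown hypergraph $G$ on $[n]=\{1,\dots,n\}$ has to be recovered from *edge-detecting queries*. The query on $S\subseteq[n]$ returns $Q(S)=1$ if $S$ contains an edge of $G$, and $Q(S)=0$ otherwise. Grebinski and Kucherov [11] studied such queries as a model of multiplex PCR in DNA physical mapping. Throughout, $G$ is $r$-uniform with $m$ edges, $n>r\ge2$, and $N=\binom nr$. Algorithms are deterministic and adaptive unless stated otherwise, and only queries are counted.

The problem is an instance of group testing on complexes [21]. The $N$ possible edges are the items, and a query tests the pool of all items inside $S$. In classical group testing every pool is allowed, and a basic problem is to locate the *cutoff point*, the density of positive items from which individual testing is optimal. Hu, Hwang and Wang [13] showed that pooling helps below density $1/3$ and conjectured that $1/3$ is the cutoff. Riccio and Colbourn [19] proved that, for each $\alpha<\log_{3/2}3$ and all large $m$, finding $m$ positives among $N$ items takes $N-1$ tests whenever $m<N\le\alpha m$.

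Work on learning hypergraphs has concentrated on the sparse case. For graphs, Johann [15] showed that $m\log(N/m)+O(m)$ queries suffice. Angluin and Chen [2] gave a randomized algorithm for $r$-uniform hypergraphs with $O(2^{4r}m\cdot\mathrm{poly}(r,\log n))$ queries. Abasi, Bshouty and Mazzawi [1] gave deterministic algorithms for edges of size at most $r$, and Chang, Fu and Shih [7] obtained the deterministic bound $mr\log n+(6e)^rm^{\frac{r+1}{2}}$ in the uniform case. These hypergraph bounds all exceed $N$ when $r$ is fixed and $m$ is a constant fraction of $N$. The lower bound for uniform hypergraphs in [7] comes from counting. The adversary bound of [3] uses edges of different sizes, and [7] remarks that no argument relates it to the uniform problem.

In this paper, we show that the limit of all such algorithms is set by Turán's problem. A *Turán system* is an $r$-uniform hypergraph in which every $r+1$ vertices contain an edge. Let $T(n,r)$ be the least number of edges of a Turán system on $[n]$. The ratio $T(n,r)/\binom nr$ is nondecreasing in $n$ [16], and we write $t_r$ for its limit. Then $t_2=1/2$, $t_3>0.4$ [8], and $t_r\le t_4\le5/16$ for $r\ge4$ [10]. In general, de Caen [6] and Pikhurko [18] proved, respectively, the two inequalities
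$$\frac1r\le t_r\le\frac{6.239}{r+1}\tag{1}$$
for all $r\ge1$; see [9] for later progress on the upper bound.

Let $M(n,r,m)$ be the least worst-case number of queries needed to learn the $r$-uniform hypergraphs on $[n]$ with exactly $m$ edges. Individual testing gives $M(n,r,m)\le N-1$. Define the cutoff by
$$\rho_r=\inf\{\rho\in(0,1): M(n,r,\lfloor\rho N\rfloor)=N-1\text{ for all large }n\}.$$
Our main result (Corollary 3.8) is that
$$\rho_r=t_r\qquad\text{for every } r\ge4 .$$
For fixed $r\ge4$ and $\rho<t_r$, we also show that the fraction of queries that can be saved as $n\to\infty$ is $1-\rho/t_r$ up to a factor of $25$. For $r=2,3$ we get $1/3\le\rho_r<0.37$, so the condition $r\ge4$ is necessary. The lower bound is short, and most of the work lies in showing that it is best possible.

## 2. Lower bound

We call the $r$-subsets of $[n]$ *complexes*. A query on a single complex is an *individual test*. We identify a hypergraph with its edge set, and begin with classes in which the number of edges is only bounded above.

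**Theorem 2.1.** *Let $r<k\le n$ and $m>T(k,r)$. Every algorithm that learns the $r$-uniform hypergraphs on $[n]$ with at most $m$ edges makes at least $\binom kr$ queries on one of them.*

*Proof.* Let $G$ be a minimum Turán system on $[k]$, with the other vertices isolated. For every complex $X\subseteq[k]$, the hypergraph $G\triangle\{X\}$ is also in the class. So the run on $G$ includes a query $S_X$ on which these two hypergraphs disagree.

If $X\in G$, then $X$ is the only edge of $G$ in $S_X$. If $X\notin G$, then $S_X$ contains $X$ and no edge of $G$, and the Turán property forces $S_X\cap[k]=X$. Hence $S_X$ determines $X$, and the $\binom kr$ queries $S_X$ are distinct. □

Knowing $m$ exactly saves at most one query. Hwang, Song and Du [14] proved this for classical group testing, and we check that it remains true for edge-detecting queries.

**Lemma 2.2.** *If $0<m<N$, then the $r$-uniform hypergraphs on $[n]$ with at most $m$ edges can be learned with $M(n,r,m)+1$ queries.*

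*Proof.* Take an optimal decision tree for exactly $m$ edges, pruned so that both answers to every query are possible. Its root is not a leaf. Run it on a hypergraph $G$ with at most $m$ edges. We arrive at a leaf, of depth $d$ say, which is reached by exactly one $m$-edge hypergraph $H$. Call $X\in H$ *doubtful* if $H-X$ also reaches this leaf, and let $f$ be the number of doubtful edges.

Every hypergraph between $G$ and $G\cup H$ reaches the leaf. One of them has $m$ edges, so $G\subseteq H$, and every member of $H\setminus G$ is doubtful. Testing the doubtful edges individually identifies $G$ with $d+f$ queries in all. It remains to show that $d+f-1\le M(n,r,m)$, and we may assume $f\ge1$.

Every complex $Y\notin H$ lies in a negatively answered query on the path to the leaf. Otherwise $H+Y-X$ would reach the leaf for a doubtful $X$. Take an $m$-edge hypergraph $H'$ that reaches the sibling of the leaf, and fix $Y\in H'\setminus H$. The negative query containing $Y$ must be the last query on the path. Therefore the $f$ hypergraphs $H+Y-X$, with $X$ doubtful, all reach the sibling.

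A query containing exactly one edge of $H+Y$ is negative for at most one of these hypergraphs. Any other query has the same answer for all of them. Separating them thus takes at least $f-1$ further queries on some branch, as required. □

**Theorem 2.3.** *If $r<k\le n$ and $T(k,r)<m<N$, then $M(n,r,m)\ge\binom kr-1$. In particular, $M(n,r,m)=N-1$ whenever $T(n,r)<m<N$, and hence whenever $t_rN<m<N$.*

*Proof.* Combine Theorem 2.1 with Lemma 2.2, and use $T(n,r)\le t_rN$. □

## 3. Learning a dense r-uniform hypergraph

We now present the algorithm LEARN-BY-PAIRS, which does not need to know $m$. It has an integer parameter $L\ge2$, and we put $\epsilon=1/L$. We assume $n\ge2r$ and write
$$\tau_r=\min\{t_r,\tfrac13\},\qquad \lambda_r=\max\{\tfrac32,\tfrac r{25}\}.$$
Thus $\tau_r=t_r$ for $r\ge4$, and $\tau_2=\tau_3=1/3$.

We call the $(r+1)$-subsets of $[n]$ *blocks*. Each block contains $r+1$ complexes, each complex lies in $n-r$ blocks, and two distinct complexes lie in at most one common block.

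Step 1 of the algorithm makes only individual tests. Let $J$ be the set of complexes tested so far and $U$ the set of untested ones. Two distinct complexes $X,Y\in U$ form a *link* if $X\cup Y$ is a block whose other $r-1$ complexes have all tested negative. In that case $Q(X\cup Y)=1$ exactly when $X$ or $Y$ is an edge, so a link acts as a pool of two items. Let $\Gamma$ be the graph on $U$ formed by the links.

Step 1 creates links while receiving only $o(N)$ negative answers. Step 2 arranges $U$ into paths of $\Gamma$, and Step 3 applies classical pair testing (see [13]) along these paths. The analysis shows that if the paths use few links, then the edges already found can be completed cheaply to a nearly Turán system. In that case many edges have been found, and few remain to spoil the pair tests.

Step 1 is guided by an approximate fractional vertex cover of $\Gamma$. Write $x^+=\max\{x,0\}$. For $u\in[0,1]^U$ let
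$$F(u)=\sum_{X\in U}(u_X+\epsilon u_X^2)+\epsilon^3\sum_{XY\in\Gamma}(1-u_X-u_Y)^+ ,$$
and let $w$ be the unique minimizer of this strictly convex function. A block is *fresh* if all its complexes are untested. It is *light* if it is fresh and contains distinct complexes $X,Y$ with $w_X+w_Y<1-\epsilon$. Collecting pairs that violate a current vertex cover is a familiar device in matching algorithms; see for instance [4].

---

**Algorithm 1** LEARN-BY-PAIRS

**Step 1:** While at least $\epsilon\binom n{r+1}$ blocks are light:

- In each light block, mark one pair $X,Y$ with $w_X+w_Y<1-\epsilon$.
- Apply the procedure of Lemma 3.1 to these blocks.
- Update $J$, $U$, $\Gamma$ and $w$.

**Step 2:** Partition $U$ into paths of $\Gamma$, using as many links as possible. A single complex counts as a path.

**Step 3:** For each path, while at least two of its complexes are unclassified, let $X,Y$ be the first two and ask $Q(X\cup Y)$.

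- If the answer is $0$, classify $X$ and $Y$ as non-edges.
- If the answer is $1$, ask $Q(X)$ and classify $X$. If $Q(X)=0$, also classify $Y$ as an edge.

If one complex of the path remains, test it individually.

---

To illustrate Step 3, let $r=3$ and suppose that $134$, $234$, $145$, $245$, $156$, $256$, $167$ and $267$ have tested negative. Then the untested complexes $123,124,125,126,127$ form a path. If $125$ is the only edge among them, Table 1 shows how these five complexes are classified with four queries.

| Query | Answer | Conclusion |
|---|---|---|
| $\{1,2,3,4\}$ | 0 | $123$ and $124$ are non-edges |
| $\{1,2,5,6\}$ | 1 | $125$ or $126$ is an edge |
| $\{1,2,5\}$ | 1 | $125$ is an edge |
| $\{1,2,6,7\}$ | 0 | $126$ and $127$ are non-edges |

TABLE 1. Step 3 on a single path

The procedure used in Step 1 borrows its degree-by-degree selection from the hypergraph container algorithms [5, 20].

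**Lemma 3.1.** *There are constants $c,C>0$, depending only on $r$ and $\epsilon$, with the following property. Suppose we are given at least $\epsilon\binom n{r+1}$ fresh blocks, each with a marked pair of complexes. Then we can make individual tests, at most $CNn^{-1/(r-1)}$ of which are negative, so that one of the following holds:*

*(a) at least $cN$ new complexes are tested;*

*(b) at least $cN$ pairwise disjoint marked pairs become links.*

*Proof.* List the complexes of each given block $S$ as $S^1,\dots,S^{r+1}$, with the marked pair last. By averaging, there is a coloring of all complexes with colors $1,\dots,r+1$ such that at least a fraction $(r+1)^{-(r+1)}$ of the given blocks have $S^i$ of color $i$ for every $i$. Let $\mathcal F_0$ consist of these blocks. Put $\Lambda=\lceil n^{1/(r-1)}\rceil$ and, for $0\le j\le r-1$,
$$D_j=\Lambda^{r-1-j},\qquad c_j=\epsilon\,2^{-r}(r+1)^{-(r+2)}(4r)^{-j}.$$
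Let $c=c_{r-1}$. Unless we stop with (a), we build families $\mathcal F_0\supseteq\mathcal F_1\supseteq\dots\supseteq\mathcal F_{r-1}$ such that

1. $|\mathcal F_j|\ge c_jD_jN$;
2. every complex of color greater than $j$ lies in at most $D_j$ members of $\mathcal F_j$;
3. $S^1,\dots,S^j$ have tested negative for every $S\in\mathcal F_j$.

These hold for $j=0$, since $n\le D_0\le2^{r-1}n$ and $\binom n{r+1}\ge\frac{Nn}{2(r+1)}$.

Phase $j$, for $1\le j\le r-1$, starts with $\mathcal F_j=\emptyset$ and tests only complexes of color $j$. A complex of color greater than $j$ is *full* if it lies in $D_j$ members of $\mathcal F_j$. A block $S\in\mathcal F_{j-1}$ is *active* if $S^j$ is untested and $S$ contains no full complex. While at least $c_{j-1}D_{j-1}N/2$ blocks are active, choose a complex $X$ of color $j$ lying in at least $c_{j-1}D_{j-1}/2$ active blocks, and test it. If the answer is negative, add these blocks to $\mathcal F_j$.

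Blocks added at the same time all contain $X$. So any other complex lies in at most one of them, and a full complex lies in none. This gives property 2, and property 3 is immediate. Counting the members of $\mathcal F_j$ by their complex of color $r+1$ gives $|\mathcal F_j|\le D_jN$. The number of negative answers in this phase is therefore at most
$$\frac{D_jN}{c_{j-1}D_{j-1}/2}=\frac{2N}{c_{j-1}\Lambda},$$
so we may take $C=2r/c$.

When the phase ends, at least $c_{j-1}D_{j-1}N/2$ members of $\mathcal F_{j-1}$ are inactive. Each contains a complex that is full or was tested in this phase. Such a complex lies in at most $D_{j-1}$ members of $\mathcal F_{j-1}$, so there are at least $c_{j-1}N/2$ such complexes. If at least $c_{j-1}N/4$ were tested, we stop, and (a) holds. Otherwise at least $c_{j-1}N/4$ are full. A block contains at most $r$ full complexes, so $|\mathcal F_j|\ge c_{j-1}D_jN/(4r)$, which is property 1.

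Suppose that all phases are completed. No complex of color $r$ or $r+1$ has been tested by the procedure, so the marked pairs of $\mathcal F_{r-1}$ are links. Since $D_{r-1}=1$, they are pairwise disjoint, and (b) holds. □

**Lemma 3.2.** *For fixed $r$ and $\epsilon$, Step 1 terminates and receives $O(Nn^{-1/(r-1)})$ negative answers, uniformly over all hidden hypergraphs.*

*Proof.* By Lemma 3.1, it suffices to bound the number of iterations by a constant. Consider the potential $\Phi=F(w)+3|J|$. Comparing $w$ with the all-ones vector gives $F(w)\le2|U|$, so $0\le\Phi\le3N$.

Consider one iteration, and use primes for the objects after it. Let $s$ be the number of tests it makes. Let $\mathcal P$ be the set of disjoint links in case (b), and let $\mathcal P=\emptyset$ otherwise. Extend $w'$ to $U$ by giving the value $1$ to the newly tested complexes. Old links inside $U'$ remain links. The links of $\mathcal P$ are new, because their blocks were fresh. Hence
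$$F'(w')+2s\ge F(w')+\epsilon^3\sum_{XY\in\mathcal P}(1-w'_X-w'_Y)^+ .$$
The function $F(u)-\epsilon\|u\|_2^2$ is convex and $w$ minimizes $F$ on a convex set, so
$$F(w')\ge F(w)+\epsilon\|w'-w\|_2^2 .$$

Let $XY\in\mathcal P$. If $w'_X+w'_Y\le1-\epsilon/2$, this link contributes at least $\epsilon^4/2$ to the last term of the first inequality. Otherwise its total weight has risen by more than $\epsilon/2$, and its two coordinates contribute at least $\epsilon^3/8$ to the last term of the second. The links of $\mathcal P$ are disjoint, so
$$\Phi'-\Phi\ge s+\epsilon^4|\mathcal P|/8\ge c\epsilon^4N/8 .$$
There are thus at most $24/(c\epsilon^4)$ iterations. □

From now on $J,U,\Gamma$ and $w$ refer to the end of Step 1, and $W=\sum_{X\in U}w_X$.

**Lemma 3.3.** *The paths chosen in Step 2 use at least $2W-5\epsilon N$ links.*

*Proof.* Choose weights $0\le x_{XY}\le\epsilon^3$ on the links, with total at most $1$ at each complex, so that their sum $\nu$ is largest. Then $\nu\le N/2$. By linear programming duality,
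$$\nu=\min_{u\in[0,1]^U}\Big(\sum_Xu_X+\epsilon^3\sum_{XY\in\Gamma}(1-u_X-u_Y)^+\Big).$$
Consequently $W\le F(w)\le\nu+\epsilon N$.

Place each member of $U$ independently and uniformly in one of $L$ layers. Give weight $Lx_{XY}$ to each link between consecutive layers. The expected total of these weights is $2(1-\epsilon)\nu$.

Fix $X$ and a layer. The sum of $Lx_{XY}$ over the neighbors $Y$ in that layer is independent of the layer of $X$. It has mean at most $1$ and variance at most $L\sum_Yx_{XY}^2\le\epsilon^2$. Its expected excess over $1$ is therefore at most $\epsilon$. Each complex has at most two adjacent layers. So, at an expected loss of at most $2\epsilon N$, we can lower the weights until they form a fractional matching between every two consecutive layers.

In a bipartite graph, a fractional matching can be replaced by a matching at least as large. Do this for every two consecutive layers. In the union, each complex has at most one neighbor in the next layer and at most one in the previous layer. The union therefore consists of disjoint paths. Its expected number of links is at least
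$$2(1-\epsilon)\nu-2\epsilon N\ge2\nu-3\epsilon N\ge2W-5\epsilon N. \qquad\square$$

To bound $W$ from below, we round $w$ to a family that meets almost every block. Rounding fractional covers with Turán-type constructions appears in work on Tuza's conjecture [12, 17]. We need two nested constructions. In the first part of the proof below, the smaller family is a biased version of Giraud's construction [10], and the special triples are Turán's construction for $r=3$.

**Lemma 3.4.** *Let $r\ge4$ and $\sigma=1/(2\lambda_r)=\min\{\frac13,\frac{25}{2r}\}$. There are random families of complexes $A\subseteq A'$ such that*

*(i) every block always contains at least one member of $A$ and at least two members of $A'$;*

*(ii) $\Pr[X\in A]\le\sigma$ and $\Pr[X\in A']\le2\sigma$ for every complex $X$.*

*Proof.* We first obtain the bounds $1/3$ and $2/3$ for $r=4$. Make the following choices independently. Give each vertex one of two sides and a class in $\mathbb Z_3$, uniformly. Give each pair $uv$ a bit $b(uv)$, equal to $1$ with probability $1/4$.

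A triple is *special* if its multiset of classes is $\{i,i,i\}$ or $\{i,i,i+1\}$ for some $i$. This has probability $4/9$. Up to a cyclic shift, the classes of four vertices are $0000$, $0001$, $0002$, $0011$ or $0012$. These give $4,4,1,2,1$ special triples, respectively. Hence
$$\text{no four vertices contain exactly }0\text{ or exactly }3\text{ special triples.}\tag{2}$$

Let $I$ be a triple on one side and $v$ a vertex on the other side. We say that $v$ *fits* $I$ if one of the following holds:

- $I$ is not special, and the three bits $b(uv)$, $u\in I$, are equal;
- $I$ is special, and the bit with $u=\min I$ differs from both other bits.

Let $A$ consist of all 4-sets lying on one side, together with the 4-sets split $2+2$ whose four crossing bits have even sum. Obtain $A'$ from $A$ by adding the sets $I\cup\{v\}$, split $3+1$, for which $v$ does not fit $I$. We verify (i) according to how a block is split.

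*Split $5+0$.* All five complexes are in $A$.

*Split $4+1$.* Write the block as $P\cup\{v\}$. Then $P\in A$, and it suffices to show that $v$ does not fit all four triples of $P$. Suppose it does. Then the special triples of $P$ are exactly those whose bits to $v$ are not all equal. If the four bits are split $4+0$ or $3+1$, this contradicts (2). If they are split $2+2$, take a triple containing $\min P$ and the other vertex with the same bit. The vertex $v$ does not fit this triple, again a contradiction.

*Split $3+2$.* Write the block as $I\cup\{v,v'\}$. Two of the three sums $b(uv)+b(uv')$, $u\in I$, have the same parity, which gives a member of $A$. If all three have the same parity, we get three members of $A$. Otherwise $v$ and $v'$ do not both fit $I$, because fitting determines the three bits up to complementation. This gives a second member of $A'$.

A 4-set is split $4+0$, $3+1$ or $2+2$ with probability $\frac18$, $\frac12$ or $\frac38$, respectively. Four bits have even sum with probability $\frac{17}{32}$. The probability of fitting is $\frac59\cdot\frac7{16}+\frac49\cdot\frac3{16}=\frac{47}{144}$. Therefore
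$$\Pr[X\in A]=\frac18+\frac38\cdot\frac{17}{32}=\frac{83}{256}<\frac13,\qquad
\Pr[X\in A']=\frac{83}{256}+\frac12\cdot\frac{97}{144}=\frac{1523}{2304}<\frac23 .$$

For $r>4$, put a complex in $A$ or $A'$ when its four smallest vertices form a member of the corresponding family above. The probabilities are unchanged. Property (i) follows by considering the five smallest vertices of a block.

It remains to obtain the bounds $\frac{25}{2r}$ and $\frac{25}r$. Let $h=\lfloor(r-1)/2\rfloor$, and let $H$ be a minimum $h$-uniform Turán system on $[n]$ with its vertices randomly permuted. By (1), each $h$-set is in $H$ with probability at most $6.239/(h+1)\le\frac{25}{2r}$. Put a complex in $A$ if its $h$ smallest vertices form a member of $H$. Put it in $A'$ if its $h$ smallest or its $h$ largest vertices do.

In a block, the $h+1$ smallest and the $h+1$ largest vertices form disjoint sets. Deleting a suitable vertex from the first set gives a member of $A$. Deleting a suitable vertex from the second gives another member of $A'$. □

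**Lemma 3.5.** *Fix $r\ge2$ and $\eta>0$. If $L$ is large in terms of $r$ and $\eta$, and $n$ is large in terms of $r$, $\eta$ and $L$, then*
$$|J|+W/\lambda_r\ge(\tau_r-\eta)N .$$

*Proof.* Let $y_X=w_X+\epsilon/2$ for $X\in U$. Choose $\theta$ uniformly from $(0,1/2)$, and define subsets of $U$ by
$$U_0=\{X:y_X<\theta\},\qquad U_1=U\setminus U_0,\qquad U_2=\{X:y_X>1-\theta\}\subseteq U_1 .$$
We have $\Pr[X\in U_1]+\Pr[X\in U_2]\le\min\{2y_X,1\}+(2y_X-1)^+=2y_X$. Hence
$$\mathbb E(|U_1|+|U_2|)\le2W+\epsilon N.\tag{3}$$
In a fresh block that is not light, any two complexes satisfy $y_X+y_Y\ge1$. Thus
$$\text{if such a block has a complex in }U_0,\text{ all its other complexes are in }U_2.\tag{4}$$
Since Step 1 has ended, fewer than a fraction $\epsilon$ of all blocks are light.

*Case $r\ge4$.* Take $A,A'$ from Lemma 3.4, independently of $\theta$, and let
$$R=J\cup(A\cap U_1)\cup(A'\cap U_2).$$
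Every block that is not light contains a member of $R$. Indeed, if it is not fresh, it contains a member of $J$. If all its complexes are in $U_1$, it contains a member of $A\cap U_1$. In the remaining case, (4) shows that all its complexes but one are in $U_2$, so it contains a member of $A'\cap U_2$.

Given $\theta$, the expected size of $R$ is at most $|J|+\sigma|U_1\setminus U_2|+2\sigma|U_2|$. By (3), some outcome has
$$|R|\le|J|+W/\lambda_r+\epsilon N .$$
Fix this outcome. Choose $k>r$ with $T(k,r)/\binom kr\ge t_r-\eta/2$, and let $n\ge k$. Inside any $k$-set, the members of $R$ together with one complex from each light block form a Turán system. Averaging over all $k$-sets gives
$$T(k,r)\le\frac{|R|}N\binom kr+\epsilon\binom k{r+1}.$$
So $|R|\ge(t_r-\eta/2-\epsilon k)N$. The claim follows when $\epsilon(k+1)\le\eta/2$.

*Case $r\in\{2,3\}$.* We use a double count in the style of de Caen [6]. Fix $\theta$ and let $n\ge L+r$. Choose a uniformly random $(r-1)$-set $I$, and then two independent uniformly random complexes $X,Y\supset I$. Put
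$$\xi=\mathbf 1_{U_0}(X)\big(3\cdot\mathbf 1_J(Y)+\mathbf 1_{U_2}(Y)-1\big)\ge-1 .$$
With probability at least $1-2\epsilon$, the set $X\cup Y$ is a block that is not light. Given such a block and $X$, the complex $Y$ is uniform among the other $r\le3$ complexes of the block. If $X\in U_0$, then by (4) either one of these is in $J$ or all are in $U_2$. So the conditional mean of $\xi$ is nonnegative, and $\mathbb E\xi\ge-2\epsilon$.

Let $a,b,g$ be the fractions of the complexes containing $I$ that lie in $U_0,J,U_2$, respectively. Then $a+b+g\le1$ and $\mathbb E\xi=\mathbb E[a(3b+g-1)]$. We claim that
$$a(3b+g-1)\le\tfrac23(2b+g-a).$$
For fixed $a$, the right side minus the left side is affine in $(b,g)$. At the corners $(0,0)$, $(1-a,0)$ and $(0,1-a)$ it equals $a/3$, $3(a-\frac23)^2$ and $(a-\frac23)^2+\frac29$, which proves the claim.

Averaging over $I$ gives $|U_0|\le2|J|+|U_2|+3\epsilon N$. Hence
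$$N=|J|+|U_0|+|U_1|\le3|J|+|U_1|+|U_2|+3\epsilon N .$$
Averaging over $\theta$ and using (3), we obtain $|J|+\frac23W\ge(\frac13-\frac43\epsilon)N$. Since $\lambda_r=3/2$, it suffices to take $\epsilon\le3\eta/4$. □

**Lemma 3.6.** *Suppose that a path has $p$ complexes, $d$ of which are edges of $G$. Then Step 3 classifies them correctly with at most $(p+3d+1)/2$ queries.*

*Proof.* The unclassified complexes always form a final segment of the path. So every queried pair is a link, and the conclusions are correct. A pass through the loop has one of three outcomes:

- it classifies two non-edges with one query;
- it classifies one edge with two queries;
- it classifies one edge and one non-edge with two queries.

In each case the cost is at most $1/2$ per classified complex plus $3/2$ per edge found. A final individual test costs at most an extra $1/2$. □

**Theorem 3.7.** *Fix $r\ge2$ and $\delta>0$. For a suitable $L$ and all sufficiently large $n$, LEARN-BY-PAIRS identifies every $r$-uniform hypergraph $G$ on $[n]$ with at most*
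$$N-\lambda_r(\tau_rN-m)+\delta N$$
*edge-detecting queries, where $m$ is the number of edges of $G$.*

*Proof.* Step 1 classifies $J$ and Step 3 classifies $U$, so the output is correct. Let Step 1 receive $m_1$ positive and $z$ negative answers, so that $|J|=m_1+z$. If Step 2 uses $\ell$ links, it produces $|U|-\ell$ paths. By Lemmas 3.6 and 3.3, the total number of queries is at most
$$|J|+|U|-\frac\ell2+\frac32(m-m_1)\le N-W+\lambda_r(m-m_1)+\frac52\epsilon N .$$
Lemma 3.5 gives $W\ge\lambda_r((\tau_r-\eta)N-m_1-z)$. The terms in $m_1$ cancel, leaving at most
$$N-\lambda_r(\tau_rN-m)+\lambda_r\eta N+\frac52\epsilon N+\lambda_rz .$$
Take $\eta=\delta/(3\lambda_r)$. Then choose $L$ large enough for Lemma 3.5 and so that $\frac52\epsilon\le\delta/3$. By Lemma 3.2, $\lambda_rz\le\delta N/3$ for all large $n$. □

**Corollary 3.8.** *For every $r\ge4$ we have $\rho_r=t_r$. Moreover, for fixed $r\ge4$ and $0<\rho\le t_r$, as $n\to\infty$,*
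$$\frac1{25}\Big(1-\frac\rho{t_r}\Big)-o(1)\ \le\ 1-\frac{M(n,r,\lfloor\rho N\rfloor)}N\ \le\ 1-\frac\rho{t_r}+o(1).$$
*For $r\in\{2,3\}$ we have $1/3\le\rho_r\le\log_3(3/2)<0.37<t_r$.*

*Proof.* Theorem 3.7 gives $\rho_r\ge\tau_r$, and Theorem 2.3 gives $\rho_r\le t_r$. For $r\ge4$ these bounds coincide.

The left inequality follows from Theorem 3.7, because $\lambda_rt_r\ge1/25$ by (1). For the right inequality, let $m=\lfloor\rho N\rfloor$ and take the largest $k$ with $t_r\binom kr<m$. Then $k\le n$, $T(k,r)<m$ and $\binom kr=(\rho/t_r-o(1))N$, so Theorem 2.3 applies.

Finally, every edge-detecting query is a group test on the $N$ complexes. The theorem of Riccio and Colbourn stated in the introduction therefore gives $\rho_r\le\log_3(3/2)$. □

## 4. Concluding Remark

For fixed $r\ge4$, the range in which the algorithm of [7] is known to beat individual testing can be extended from $m=O(n^{2r/(r+1)})$ to every density below $t_r$, and to no density above it. This concerns dense hypergraphs, and our algorithm does not improve the bound of [7] for small $m$. Randomization without error does not move the cutoff. Indeed, by fixing the random bits, the proof of Theorem 2.1 applies to every run of an always-correct algorithm for the class with at most $m$ edges.

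By (1), the cutoff has order $1/r$. Just above it, the counting bound $\log\binom Nm$ is $O(N\log r/r)$, while $N-1$ queries are needed. So counting can underestimate the cost of learning a uniform hypergraph by a factor of order $r/\log r$.

The numerical value of $t_r$ is unknown for every $r\ge3$. For $r\ge4$, Corollary 3.8 shows that computing the cutoff is equivalent to finding the Turán density of the complete $r$-uniform hypergraph on $r+1$ vertices. For example, Giraud's construction is asymptotically optimal if and only if $\rho_4=5/16$. We have not determined $\rho_2$ and $\rho_3$. By Corollary 3.8, the conjecture of Hu, Hwang and Wang would imply that both equal $1/3$.

## References

[1] H. Abasi, N. H. Bshouty, and H. Mazzawi, On exact learning monotone DNF from membership queries, Proc. ALT 2014; arXiv:1405.0792.

[2] D. Angluin and J. Chen, Learning a hidden hypergraph, J. Mach. Learn. Res. 7 (2006) 2215-2236.

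[3] D. Angluin and J. Chen, Learning a hidden graph using $O(\log n)$ queries per edge, J. Comput. Syst. Sci. 74 (2008) 546-556.

[4] S. Assadi, A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching, Proc. SOSA 2024.

[5] J. Balogh, R. Morris, and W. Samotij, Independent sets in hypergraphs, J. Amer. Math. Soc. 28 (2015) 669-709.

[6] D. de Caen, Extension of a theorem of Moon and Moser on complete subgraphs, Ars Combin. 16 (1983) 5-10.

[7] H. Chang, H.-L. Fu, and C.-H. Shih, Learning a hidden uniform hypergraph, Optim. Lett. 12 (2018) 55-62.

[8] F. Chung and L. Lu, An upper bound for the Turán number $t_3(n,4)$, J. Combin. Theory Ser. A 87 (1999) 381-389.

[9] J. Gao, P. Kuang, O. Pikhurko, and Y. Wang, An improved bound on the minimum size of Turán $(r+1,r)$-systems, arXiv:2608.23967.

[10] G. R. Giraud, Remarques sur deux problèmes extrémaux, Discrete Math. 84 (1990) 319-321.

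[11] V. Grebinski and G. Kucherov, Reconstructing a Hamiltonian cycle by querying the graph: Application to DNA physical mapping, Discrete Appl. Math. 88 (1998) 147-165.

[12] V. Guruswami and S. Sandeep, Approximate hypergraph vertex cover and generalized Tuza's conjecture, arXiv:2008.07344.

[13] M. C. Hu, F. K. Hwang, and J. K. Wang, A boundary problem for group testing, SIAM J. Algebraic Discrete Methods 2 (1981) 81-87.

[14] F. K. Hwang, T. T. Song, and D. Z. Du, Hypergeometric and generalized hypergeometric group testing, SIAM J. Algebraic Discrete Methods 2 (1981) 426-428.

[15] P. Johann, A group testing problem for graphs with several defective edges, Discrete Appl. Math. 117 (2002) 99-108.

[16] G. Katona, T. Nemetz, and M. Simonovits, On a graph problem of Turán (in Hungarian), Mat. Lapok 15 (1964) 228-238.

[17] M. Krivelevich, On a conjecture of Tuza about packing and covering of triangles, Discrete Math. 142 (1995) 281-286.

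[18] O. Pikhurko, Constructions of Turán systems that are tight up to a multiplicative constant, Adv. Math. (2025); arXiv:2406.07443, Theorem 1.1.

[19] L. Riccio and C. J. Colbourn, Sharper bounds in adaptive group testing, Taiwanese J. Math. 4 (2000) 669-673.

[20] D. Saxton and A. Thomason, Hypergraph containers, Invent. Math. 201 (2015) 925-992.

[21] D. C. Torney, Sets pooling designs, Ann. Comb. 3 (1999) 95-101.
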